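# A Sharp Threshold for Low-Rank Matrix Completion with Integer Factors

Claude

*Autonomous unpublished manuscript*

*Abstract*—Let $S=UV$ be an $m\times m$ matrix whose factors have inner dimension $r$ and independent uniform entries in $\{0,\dots,q-1\}$. For fixed $r$ and large $q$, Vishwanath showed that recovering $S$ needs $\Omega(m)$ random entries and that $O(m\log m)$ suffice. We determine the threshold, with its leading constant, for all $q\ge2$ and $r\le m$ such that $r\log r=o(m\log q)$. At large rank it is $2mr\log q/\log(q^2\sqrt r)$. This is below the number of degrees of freedom of a real rank-$r$ matrix, by an unbounded factor when $q$ is fixed. The main tool is an entropy interpolation between a randomly sampled matrix and a smaller, fully observed one.

*Index Terms*—Matrix completion, sharp threshold, strong converse, coin weighing

## I. Introduction

Vishwanath [1] treated matrix completion as the recovery of a discrete source from erasures. The source is the integer product of two uniform $q$-ary matrices. For fixed rank and large $q$, the main theorem of [1] places the required number of random samples between $\Omega(m)$ and $O(m\log m)$. Other information-theoretic formulations cover approximate recovery [2], classes of random matrix sources [3], and linear measurements over finite fields [4] or the reals [5].

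For growing rank, the best general guarantee we know is $O(\mu rm\log m)$ entries for a matrix of coherence $\mu$. It is due to Hariri [7] and Yan et al. [8], and it matches the worst-case lower bound of Candès and Tao [6]. In [8] it is also extended to arbitrary fields. Even a generic real matrix needs at least $r(2m-r)$ entries, its number of degrees of freedom. The closest sharp thresholds we know concern the related problem of generic rigidity of random graphs, in fixed [9] and growing [10] dimension. In [10], the threshold is set by a competition between the minimum degree and the number of edges.

These results do not locate the threshold for the source of [1], because an integer entry carries more than one degree of freedom. An entry has entropy about $\log(q^2\sqrt r)$, while an unknown has entropy $\log q$. We show that the whole surplus can be used, although both factors are unknown. Our contributions are:

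1) A strong converse and an achievability bound, both valid for all $q\ge2$ and $1\le r\le m$. They agree to first order whenever $r\log r=o(m\log q)$.
2) Exact recovery below the degrees of freedom. For binary factors and $\log m\log\log m\ll r\ll m/\log m$, the threshold is $4mr/\log_2r$. This is smaller than the guarantee of [7], [8] by a factor of order at least $\log m\log r$. Those guarantees, unlike ours, cover all incoherent matrices and use an efficient decoder.
3) An interpolation inequality (Lemma 3.4). It reduces completion to recovering one vector from known partners and factoring one fully observed block.

Section II sets up the model, Section III states and proves the theorem, and Section IV says what remains open.

## II. System Model

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{col}$ denotes real column space. "With high probability" (w.h.p.) refers to $m\to\infty$. Positive constants $c,C$ may depend on the accuracy parameters $\epsilon,\delta$, but never on $m,q,r$.

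Let $\mathcal Q=\{0,\dots,q-1\}$. Let $U\in\mathcal Q^{m\times r}$ and $V\in\mathcal Q^{r\times m}$ be independent and uniform, and let $S=UV$ over $\mathbb Z$. We write $u_i$ for the rows of $U$, $v_j$ for the columns of $V$, and $U_I,V_J$ for the submatrices they form. Both $q\ge2$ and $1\le r\le m$ may vary with $m$.

A decoder sees the locations and values of $n\le m^2$ entries, chosen uniformly without replacement, and outputs $\hat S$. Its error probability is $P_e=\Pr(\hat S\ne S)$. The locations are the edges of a bipartite graph $G$ on the rows and columns. We write $x_w$ for the vector ($u_i$ or $v_j$) at a vertex $w$.

A pair $(U',V')$ with entries in $\mathcal Q$ is *consistent* if $U'V'$ matches all samples. The pairs $(UP,P^{-1}V)$, with $P$ a permutation matrix, are always consistent.

Define
$$h=\log(q^2\sqrt r),\qquad k=\frac{r\log q}{h},\qquad\text{so that}\qquad \frac r{2k}=1+\frac{\log r}{4\log q}.\tag{1}$$
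Thus $cr/\log(2r)\le k\le r/2$ and $r\le Ck^2$. For $0<t\le x$ put $\Lambda(x,t)=x-t-t\log(x/t)$, and let $D>k$ solve $\Lambda(D,k)=\log m$. Set
$$d_*=\max\Big\{\frac q{q-1}\log m,\ D,\ 2k\Big\},\qquad n_-=md_*,\qquad n_+=\max\{n_-,\ r^2+2k(m-r)\}.\tag{2}$$

We use three standard facts.

**(F1)** A ball of radius $R$ in $\mathbb R^t$ contains at most $(C(1+R/\sqrt t))^t$ integer points. If it is centered at $0$, it also contains at most $(2t+1)^{R^2}$.

**(F2)** Over any field, a vector of $t$ independent coordinates with atoms at most $\alpha$ lies in a given $j$-dimensional subspace with probability at most $\alpha^{t-j}$ (the argument of [11]). So for $\alpha\le2/3$, a $t\times r$ matrix of such entries has rank below $r$ with probability at most $2\alpha^{t-r}$.

**(F3)** A binomial variable $\Delta$ of mean $x\ge t$ satisfies $\Pr(\Delta\le t)\le e^{-\Lambda(x,t)}$. The function $\Lambda$ is homogeneous of degree one and increasing in $x$. If $t\le x/2$, then $\Lambda(x,t)\ge c_0x$, where $c_0=(1-\log2)/2$.

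## III. Near-Perfect Matrix Recovery

*Theorem 3.1:* Fix $0<\epsilon<1$. Let $q=q(m)\ge2$ and $1\le r=r(m)\le m$ be arbitrary.

(a) If $n\le(1-\epsilon)n_-$, then $P_e\to1$ for every decoder.

(b) If $n\ge(1+\epsilon)n_+$, then w.h.p. the consistent pairs whose first factor has distinct columns are exactly the pairs $(UP,P^{-1}V)$. Searching for such a pair therefore gives $P_e\to0$.

Moreover,
$$1\le\frac{n_+}{n_-}\le1+\frac{r\log r}{4m\log q}.\tag{3}$$
Hence $n_-$ is a sharp threshold whenever $r\log r=o(m\log q)$.

Some special cases follow.

| Alphabet | Rank | Threshold, up to a factor $1+o(1)$ |
|---|---|---|
| any $q$ | $k=o(\log m)$, e.g. $r$ fixed | $\frac q{q-1}\,m\log m$ |
| $q$ fixed | $\log m\log\log m\ll r\ll m/\log m$ | $4mr/\log_qr$ |
| $q=r^{\alpha+o(1)}$, $\alpha>0$ fixed | $\log m\ll r\ll m$ | $\frac{4\alpha}{4\alpha+1}\,mr$ |
| $\log q\gg\log r$ | $\log m\ll r\le m$ | $mr$ |

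The term $D$ matters when $k\asymp\log m$. It gives way to $2k$ at average degree $2\log m/(1-\log2)$, the same crossover as in [10].

**Proof:** By (1), $r^2+2k(m-r)=2km\big(1+\frac{r\log r}{4m\log q}\big)$, which gives (3).

The optimal success probability and the event in (b) are monotone in the sample set. By binomial concentration, and after renaming $\epsilon$, we may therefore sample entries independently with probability $p=d/m$. We take $d=(1-\epsilon)d_*$ for (a) and $d=(1+\epsilon)n_+/m$ for (b). We split into cases by passing to subsequences.

### A. Converse

Both halves of the proof need to know that a fully observed matrix has few factorizations. Call $W\in\mathcal Q^{a\times r}$ an *anchor* if it has rank $r$ and the only points of $\mathcal Q^a$ in $\operatorname{col}W$ are $0$ and the columns of $W$. For an anchor $W$ and any $W'\in\mathcal Q^{a\times r}$,
$$\operatorname{col}W\subseteq\operatorname{col}W'\ \Longrightarrow\ W'=WP\text{ for a permutation matrix }P.\tag{4}$$
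Consequently, if $U_I$ and $V_J^{\mathsf T}$ are anchors, then
$$U'_IV'_J=U_IV_J\ \Longrightarrow\ U'_I=U_IP\ \text{ and }\ V'_J=P^{-1}V_J\ \text{ for some }P.\tag{5}$$

The next lemma is in the spirit of Odlyzko's theorem on spans of sign vectors [11], which was applied to binary factorization in [12]. We need it uniformly in $q$. Its first step treats small and large primes separately, as in work on random integer matrices [13].

*Lemma 3.2:* For $0<\delta<1$ there are $c,a_0>0$ such that, if $a\ge\max\{a_0,(1+\delta)r\}$, a uniform $W\in\mathcal Q^{a\times r}$ is an anchor with probability at least $1-e^{-ca}$.

Proof: We first show that $W$ has rank $r$ modulo every prime $\ell$. Put $b=\lfloor(a-r)/2\rfloor\ge\delta a/5$ and $L=(rq)^{20/\delta}$. An entry modulo $\ell$ has atoms at most $\min\{2/3,2/\ell\}$ if $\ell\le q$, and $1/q$ otherwise. By (F2), the primes $\ell\le L$ contribute a failure probability at most
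$$2\sum_{\ell\ge2}\min\{2/3,2/\ell\}^{2b}+2Lq^{-2b}\le e^{-ca}.$$

For the other primes, expose the first $r+b$ rows. Except with probability $2^{1-b}$, they have a nonzero $r\times r$ minor, of absolute value at most $(rq)^r$. If these rows have nullity $\nu_\ell$ modulo $\ell$, then $\ell^{\nu_\ell}$ divides the minor. Hence $\sum_{\ell>L}\nu_\ell\le\delta r/20\le b/4$. For $\ell>L\ge q$, each further row lowers a positive nullity with conditional probability at least $1/2$. So the next $b$ rows remove all these nullities, except with probability at most $be^{-b/8}$.

On this event, $Wz\in\mathbb Z^a$ forces $z\in\mathbb Z^r$. Indeed $z$ is rational, and a prime dividing its common denominator would yield a nonzero kernel vector modulo that prime.

Next we use Tikhomirov's theorem [14]. Suppose an $a\times r$ matrix has i.i.d. entries $X$ with $\sup_\lambda\Pr(|X-\lambda|\le1)\le3/4$, and $a\ge\max\{a_0,(1+\delta)r\}$. Then its least singular value exceeds $c\sqrt a$ with probability at least $1-e^{-ca}$, where $c,a_0$ depend only on $\delta$. This applies to $8W/q$. Thus $Wz\in\mathcal Q^a$ forces $\|z\|\le C$, which by (F1) leaves at most $(2r+1)^{C^2}$ integer vectors $z$.

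Fix such a $z$ that is neither $0$ nor a standard basis vector, and let $x$ be a row of $W$. The variable $\langle x,z\rangle$ is symmetric about $\mu=\frac{q-1}2\sum_iz_i$ and has atoms at most $1/2$.

- If $\sum z_i\ne1$, then $\mu\le0$ or $\mu\ge q-1$. So $\langle x,z\rangle\notin\mathcal Q$ with probability at least $1/4$.
- If $\sum z_i=1$, choose at most three coordinates whose $|z_i|$ sum to at least $3$. Each has $z_i(x_i-\frac{q-1}2)\ge|z_i|\frac{q-1}4$ with probability at least $1/4$. The remaining centered sum is nonnegative with probability at least $1/2$. So $\langle x,z\rangle>q-1$ with probability at least $1/128$.

The union bound $(2r+1)^{C^2}(127/128)^a\le e^{-ca}$ finishes the proof. □

We now prove (a). If $k=o(\log m)$, then $D=(1+o(1))\log m$. The following three cases are therefore exhaustive.

*Case 1: $d_*=(1+o(1))\frac q{q-1}\log m$.* W.h.p., $(1-1/q+o(1))m$ columns $j$ have $V_{1j}\ne0$. Given such a $V$, each row independently has no sample in these columns with probability $m^{-1+\epsilon+o(1)}$. So the number $T$ of such rows tends to infinity in probability. Their entries $U_{i1}$ do not affect the samples, yet different values give different matrices $S$. The success probability is at most $\mathbb E\,2^{-T}+o(1)\to0$.

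In the other two cases $k\ge c\log m$, so $h\to\infty$. Each entry of $S$ has variance at most $rq^4=e^{2h}$. By Markov's inequality, the vector of entries at $t$ fixed locations is within $e^h\sqrt{th}$ of its mean with probability at least $1-1/h$. By (F1), it thus lies w.h.p. in a fixed set of size
$$e^{(1+o(1))th}.\tag{6}$$

*Case 2: $k\ge c\log m$ and $d_*=D$.* Here $2k\le D\le c_0^{-1}\log m$. Put $t=\lfloor(1-\epsilon)k\rfloor$. By Stirling's formula, a row has exactly $t$ samples with probability $e^{-\Lambda(d,t)}m^{o(1)}=m^{-1+\epsilon+o(1)}$. So w.h.p. some row $i$ does.

Condition on $G$, and reveal $V$ and all other rows of $U$ to the decoder. W.h.p. $V$ has rank $r$, and then the $q^r=e^{kh}$ values of $u_i$ give distinct matrices. Each sample vector is decoded correctly for at most one of them. By (6), the success probability is at most $o(1)+e^{(1+o(1))th-kh}\to0$.

*Case 3: $k\ge c\log m$ and $d_*=2k$.* Put $r'=\lfloor(1-\epsilon/2)r\rfloor$. Reveal the last $r-r'$ columns of $U$ and the last $r-r'$ rows of $V$. By Lemma 3.2, the remaining parts of $U$ and $V^{\mathsf T}$ are anchors w.h.p. By (5), any one output is correct for at most $r'!$ pairs of anchors. There are $(1+o(1))md$ samples w.h.p., and $mdh=(1-\epsilon)2mr\log q$. Since $\log r'!=o(mr)$, (6) bounds the success probability by
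$$o(1)+r'!\,q^{-2mr'}q^{(1-\epsilon+o(1))2mr}\to0.$$
This proves (a). □

### B. Achievability

We start with one unknown vector. Let $x,y_1,\dots,y_t$ be independent and uniform in $\mathcal Q^r$. Let $\phi(t)$ be the probability that some $x'\in\mathcal Q^r\setminus\{x\}$ has $\langle x',y_i\rangle=\langle x,y_i\rangle$ for all $i\le t$. This function is nonincreasing. For $q=2$ this is random coin weighing, for which the first-moment method below is classical [15], [16]. We again need uniformity in $q$.

*Lemma 3.3:* For $0<\delta<1$ there is $t_0$ such that $\phi(t)\le(1/q+\delta)^t$ whenever $t\ge\max\{t_0,(1+\delta)k\}$.

Proof: Let $w\in\mathbb Z^r$ have greatest common divisor $1$ and $M=\|w\|_\infty<q$. Put $\rho(w)=\Pr(\langle w,y\rangle=0)\le1/q$, with $y$ uniform in $\mathcal Q^r$. We claim
$$\rho(w)\le\frac{C\log(2q)}{q\|w\|}.\tag{7}$$

Choose coordinates $T=\{i_0,\dots,i_s\}$ with $|w_{i_0}|=M$ so that $g_j=\gcd(w_{i_0},\dots,w_{i_j})$ decreases strictly to $g_s=1$. The integers $n_j=g_{j-1}/g_j\ge2$ have product $M$. Hence $|T|\le1+\log_2q$ and $\sum n_j\le M$.

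Prescribe the value of $\sum_{i\in T}w_iy_i$, and choose $y_{i_s},\dots,y_{i_0}$ in this order. Reduction modulo $g_{j-1}$ fixes $y_{i_j}$ modulo $n_j$, and the last variable is determined. So each value has probability at most
$$\frac1q\prod_{j=1}^s\Big(\frac1{n_j}+\frac1q\Big)\le\frac e{qM}.$$
This proves (7) if $\|w\|^2\le2|T|M^2$. Otherwise, the sum over $i\notin T$ has standard deviation at least $cq\|w\|$, and its centered summands are bounded by $qM$. It must fall in a fixed interval of length at most $|T|qM$. By the Berry–Esseen theorem, this has probability at most $C|T|M/\|w\|$. Multiplying the two bounds gives (7).

Now fix $x$ and divide each difference $x'-x$ by its greatest common divisor. List the distinct results as $w^{(1)},w^{(2)},\dots$ in order of increasing norm. There are at most $q^r$ of them. It suffices to bound $\sum_j\rho(w^{(j)})^t$.

Let $N(R)$ count the $w^{(j)}$ of norm at most $R$, and define $\xi$ by $(1+\xi)^4=1+\delta$. We claim
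$$N(R)\le(CqR)^{(1+\xi)k}\qquad(R\ge1).\tag{8}$$
For $R\ge\sqrt r$, (F1) gives $N(R)\le z^r$ with $z=\min\{q,CR/\sqrt r\}$. By (1),
$$z^r=\big(z^2\,r^{\log z/(2\log q)}\big)^k\le(qz\sqrt r)^k\le(CqR)^k.$$
For $r^{1/(2+2\xi)}\le R<\sqrt r$, use $N(R)\le N(\sqrt r)$ and $\sqrt r\le R^{1+\xi}$. For smaller $R$, (F1) gives $\log N(R)\le r^{1/(1+\xi)}\log(2r+1)\le Ck$. This proves (8).

By (7), $\rho(w)\le C(q\|w\|)^{-1/(1+\xi)}$. With (8), this gives $\rho(w^{(j)})\le Cj^{-1/((1+\xi)^2k)}$. Since $t\ge(1+\xi)^4k$,
$$\sum_j\rho(w^{(j)})^{t/(1+\xi)}\le C^t\sum_jj^{-(1+\xi)}\le C_1^t.$$
Choose $\lambda>0$ with $C_1\lambda^{\xi/(1+\xi)}\le\delta/2$. The vectors with $\rho\le\lambda$ contribute at most $(\delta/2)^t$ to $\sum_j\rho(w^{(j)})^t$. The others have bounded norm by (7), so there are at most $(2r+1)^C\le t^{C'}$ of them. Hence $\phi(t)\le t^{C'}q^{-t}+(\delta/2)^t$, which is at most $(1/q+\delta)^t$ for large $t$. □

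We now turn to two unknown factors. For a subgraph $\Gamma$ of $K_{m,m}$, not necessarily spanning, let $Y_\Gamma$ be the entries of $S$ on its edges. Define
$$F(\Gamma)=H\big((x_w)_{w\in\Gamma}\mid Y_\Gamma\big)=|\Gamma|\,r\log q-H(Y_\Gamma),$$
where $|\Gamma|$ is the number of vertices. The posterior is uniform, so $F(\Gamma)$ is the expected logarithm of the number of consistent assignments on $\Gamma$. Let $G_{s,p}$ keep each vertex with probability $s$, and each edge between kept vertices with probability $p$.

The next lemma balances the entropy change from deleting vertices against that from adding edges. Such comparisons are familiar from the cavity method [17].

*Lemma 3.4:* Let $0<\kappa\le a\le m$ be real, let $0<\xi<1$, and suppose $pm^2\ge a^2+2\kappa(m-a)$. Then
$$\mathbb EF(G_{1,p})\le\mathbb EF(G_{a/m,1})+2mr\log q\,\Big[\phi(\lfloor(1-\xi)\kappa\rfloor)+e^{-\xi^2\kappa/2}\Big].$$

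Proof: Fix $\Gamma$ and $0<\beta\le1$. For an edge $e$, put
$$c_e=F(\Gamma-e)-F(\Gamma)=H(Y_e\mid Y_{\Gamma-e})\ge0.$$
Let $E_w$ be the set of edges at a vertex $w$. Let $K$ consist of the $t_w=\lfloor\beta|E_w|\rfloor$ edges of $E_w$ with the smallest $c_e$. By the chain rule, and because conditioning reduces entropy,
$$
\begin{aligned}
H(Y_{E_w}\mid Y_{\Gamma-w})&\ge H\big(Y_K\mid(x_z)_{z\ne w}\big)+\sum_{e\in E_w\setminus K}c_e\\
&\ge(1-\phi(t_w))\,r\log q+(1-\beta)\sum_{e\in E_w}c_e.
\end{aligned}
$$
The second line uses $H(x_w\mid Y_K,(x_z)_{z\ne w})\le\phi(t_w)r\log q$. Also $F(\Gamma)-F(\Gamma-w)=r\log q-H(Y_{E_w}\mid Y_{\Gamma-w})$. Summing over $w$ counts each edge twice, so
$$\sum_w\big[F(\Gamma)-F(\Gamma-w)\big]+2(1-\beta)\sum_ec_e\le r\log q\sum_w\phi(t_w).\tag{9}$$

Let $f(s,p)=\mathbb EF(G_{s,p})$. Differentiating the product measure (the Margulis–Russo formula) gives, with $\Gamma=G_{s,p}$,
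$$s\,\partial_sf=\mathbb E\sum_w\big[F(\Gamma)-F(\Gamma-w)\big],\qquad p\,\partial_pf=-\mathbb E\sum_ec_e.$$
For $a/m\le s\le1$, follow the path
$$p(s)=\frac{a^2+2\kappa(ms-a)}{(ms)^2},\qquad\beta(s)=\frac\kappa{ms\,p(s)}.$$
Since $\kappa\le a\le ms$, both lie in $(0,1]$. Moreover $p(a/m)=1$ and $sp'(s)=-2(1-\beta)p(s)$. The expectation of the left side of (9) is therefore exactly $s\frac{d}{ds}f(s,p(s))$. It follows that
$$\frac d{ds}f(s,p(s))\le2mr\log q\ \mathbb E\,\phi(\lfloor\beta\Delta\rfloor),\qquad\Delta\sim\operatorname{Bin}(m,sp(s)).$$
Here $\mathbb E\Delta=\kappa/\beta\ge\kappa$, so $\Pr(\beta\Delta<(1-\xi)\kappa)\le e^{-\xi^2\kappa/2}$. Integrate over $s$, and use that $f$ is nonincreasing in $p$. □

We prove (b) in three steps. Put $d_+=n_+/m$, and recall that $d=(1+\epsilon)d_+$. Then $\log m\le d\le m$ and $r\le Cd^2$.

**Step 1: the list is short.** We show that there is $c_1=c_1(\epsilon)\in(0,1/2]$ with the following property for large $m$. Suppose an $m_0\times m_0$ block, $m_0\le m$, is sampled at a rate $p_0$ with $p_0m_0^2\ge(1+\epsilon/2)n_+$. Then its list $\mathcal L$ of consistent pairs satisfies
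$$\mathbb E\log|\mathcal L|\le\log r!+me^{-2c_1d}\log q.\tag{10}$$

Take $\delta=\epsilon/20$, $\xi=\delta/3$, $\kappa=(1+\delta)k+\delta d_+$ and $a=(1+\delta)r+\delta d_+$. Since $r,d_+\le m$,
$$a^2+2\kappa(m-r)\le(1+\delta)^2n_++7\delta n_+\le(1+\epsilon/2)n_+\le p_0m_0^2.$$
Thus $\kappa\le a\le m_0$, and Lemma 3.4 applies to the block. We also have
$$(1-\xi)\kappa\ge(1+\xi)k+\delta d_+/2,\qquad(1-\xi)a\ge(1+\xi)r+\delta d_+/2.$$
By Lemma 3.3, the bracket in Lemma 3.4 is at most $e^{-cd}$.

The graph $G_{a/m_0,1}$ is complete bipartite. Except with probability $e^{-cd}$, each side has at least $(1-\xi)a$ vertices and, by Lemma 3.2, the vectors on each side form an anchor. Then (5) leaves exactly $r!$ consistent pairs. In any event there are at most $q^{2mr}$. So $\mathbb E\log|\mathcal L|\le\log r!+Cmre^{-cd}\log q$. Since $r\le Cd^2$, (10) follows.

**Step 2: few wrong rows imply none.** We show that there is $\theta=\theta(\epsilon)\in(0,\epsilon/8]$ for which the following holds w.h.p.: every consistent pair with $u'_i=u_iP$ for all but $2\theta m$ rows equals $(UP,P^{-1}V)$.

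Let $d'=(1-\epsilon/4)d\ge(1+\epsilon/2)d_*$, so that $d'-d_*\ge\epsilon d'/3$. Put $\lambda=d'/d_*$ and let $\Delta\sim\operatorname{Bin}(m,d'/m)$. Lemma 3.3, with $\delta=\epsilon/20$, gives
$$\mathbb E\phi(\Delta)\le\Pr(\Delta\le\lambda k)+\Pr(\Delta\le t_0)+e^{-d'(1-1/q-\delta)}.$$
Since $\Lambda(d_*,k)\ge\max\{\log m,c_0d_*\}$, the first term is at most $e^{-\lambda\Lambda(d_*,k)}\le m^{-1}e^{-c_0(d'-d_*)}$. The second is at most $e^{-d'+O(\log d')}$. For the third, use $d'(1-1/q)\ge\log m+(d'-d_*)/2$. Altogether,
$$\mathbb E\phi(\Delta)\le m^{-1}e^{-cd}.\tag{11}$$

Call a vertex $w$ *fragile* if, for some $x'\in\mathcal Q^r\setminus\{x_w\}$, at most $\gamma d$ of its neighbors $z$ have $\langle x'-x_w,x_z\rangle\ne0$. Delete each edge independently with probability $\epsilon/4$. If $w$ is fragile, then with probability at least $(\epsilon/4)^{\gamma d}$ no remaining neighbor distinguishes $x'$ from $x_w$. By (11),
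$$\Pr(w\text{ is fragile})\le(4/\epsilon)^{\gamma d}\,m^{-1}e^{-cd}.$$
For a small enough $\gamma=\gamma(\epsilon)>0$, w.h.p. no vertex is fragile.

Put $\theta=\min\{\epsilon/8,\gamma/(4e)\}$. The probability that some $t\le2\theta m$ rows and $t$ columns span more than $\gamma dt$ edges is at most
$$\sum_{1\le t\le2\theta m}\Big[\Big(\frac{em}t\Big)^2\Big(\frac{et}{\gamma m}\Big)^{\gamma d}\Big]^t\le\sum_{t\ge1}\big(C2^{-\gamma d}\big)^t\to0.\tag{12}$$

Take a pair as in the claim and undo $P$. Let $A$ and $B$ be the sets of rows and columns with wrong vectors, so $|A|\le2\theta m$. A correct neighbor $z$ of a wrong vertex $w$ satisfies $\langle x'_w-x_w,x_z\rangle=0$. As $w$ is not fragile, it has more than $\gamma d$ wrong neighbors. So if any vertex is wrong, then $t=|A|\ge1$.

Enlarge or shrink $B$ to size $t$. In either case it spans more than $\gamma dt$ edges with $A$, which (12) excludes. This proves the claim.

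**Step 3: from a short list to few wrong rows.** There are three cases.

*Case 1: $\log q\le e^{c_1d}$ and $d\ge(2/c_1)\log m$.* Here (10), applied to the whole matrix, suffices by itself. The variable $X=\log(|\mathcal L|/r!)$ has $\mathbb EX\le1/m$ and is always at least $-\log r!$. It is nonnegative unless $U$ has two equal columns, which has probability at most $r^22^{-m}$. Hence $\mathbb E\max\{X,0\}\to0$, and w.h.p. $|\mathcal L|<2r!$.

A pair whose first factor has distinct columns has $r!$ distinct permutations. The list therefore has room for only one such orbit, which proves (b).

*Case 2: $\log q\le e^{c_1d}$ and $d<(2/c_1)\log m$.* Here $r=O(\log^2m)$. Couple $G$ to contain independent samples $G_1,G_2$ of rates $(1-\theta)p$ and $\theta p$. By (10) and Markov's inequality, w.h.p. the list for $G_1$ has size at most $\exp(m^{1-c_1/2})$.

A listed pair whose product has more than $m^{2-c_1/2}$ wrong entries survives $G_2$ with probability at most $\exp(-\theta d\,m^{1-c_1/2})$. So w.h.p. the product of every consistent pair has at most $m^{2-c_1/2}$ wrong entries.

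Let $b=2r+\lceil\log m\rceil$. By Lemma 3.2 and Markov's inequality, w.h.p. $U_I$ and $V_J^{\mathsf T}$ are anchors for all but an $o(1)$ fraction of the $b$-sets $I,J$. Fix a consistent pair and choose $I,J$ uniformly. The expected number of wrong entries is $o(1)$ in the block $I\times J$, and $o(m)$ in the columns $J$.

Some choice thus has two anchors, no wrong entry in $I\times J$, and $o(m)$ wrong entries in the columns $J$. By (5), $V'_J=P^{-1}V_J$. Since $V_J$ has rank $r$, every row with no wrong entry in $J$ has $u'_i=u_iP$. Step 2 now gives (b).

*Case 3: $\log q>e^{c_1d}$.* Here $2k=(1-o(1))r$, and $\log r!\le\log q$ for large $m$. W.h.p. each row of $U$ has distinct entries, since $mr^2/q\to0$. Apply (10) to the leading block of side $m_0=\lceil(1-\theta)m\rceil$. It gives $\mathbb E\log_q|\mathcal L|=o(m)$, so w.h.p. $|\mathcal L|\le q^{\theta m/10}$.

For a column $j>m_0$, let $I_j$ be its set of sampled rows among the first $m_0$. Call $j$ *exceptional* for a listed pair if $\operatorname{col}U_{I_j}\not\subseteq\operatorname{col}U'_{I_j}$. Condition on $G$, $U$ and the first $m_0$ columns of $V$, which fixes $\mathcal L$.

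A listed pair extends to column $j$ only if $U_{I_j}v_j\in\operatorname{col}U'_{I_j}$. For exceptional columns these events are independent, and each has probability at most $1/q$ by (F2). So w.h.p. no listed pair with $\theta m/5$ or more exceptional columns extends to a consistent pair for the whole matrix.

Next, $\mathbb E|I_j|\ge(1-\theta)d\ge(1+\epsilon/2)2k$, and $\mathbb E|I_j|\to\infty$. Hence, with probability $1-o(1)$, $|I_j|$ is large and at least $(1+\epsilon/4)r$. By Lemma 3.2, w.h.p. $U_{I_j}$ is an anchor for all but $o(m)$ columns $j>m_0$. By (4), every consistent pair then has at least $2\theta m/3$ columns $j$ with
$$U'_{I_j}=U_{I_j}P_j\quad\text{for some permutation matrix }P_j.\tag{13}$$

Classify the rows $i\le m_0$ by the permutation $P$ for which $u_i'=u_iP$. It is unique when it exists. Rows with no such $P$ form singleton classes.

Suppose no class has more than $m_0-\theta m$ rows. Since $m_0\ge3\theta m$, the classes can be split into two groups of at least $\theta m$ rows each. Each set $I_j$ in (13) lies in one class, so it misses one group. This gives an unsampled rectangle with at least $\theta m$ rows and $\theta m/3$ columns. The probability that $G$ has any such rectangle is at most $4^me^{-\theta^2md/3}\to0$.

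So w.h.p. every consistent pair has a class of at least $(1-2\theta)m$ rows, and Step 2 gives (b). This completes the proof of Theorem 3.1. □

## IV. Conclusion

For the source of [1], exact recovery has the sharp threshold $m\max\{\frac q{q-1}\log m,D,2k\}$ whenever $r\log r=o(m\log q)$. The three terms correspond to a factor entry that affects no sample, a row with too few samples, and the total entropy of the factors. The condition covers every alphabet when $r=o(m/\log m)$, and every $r\le m$ when $\log q\gg\log r$.

Outside this range both bounds still hold, but they may differ by the factor in (3). The loss comes from Lemma 3.2, which needs a fully observed block of side about $r$ rather than $2k$. We do not close that gap. We also do not give an efficient decoder that attains the threshold.
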